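\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\def\cP{\mathcal{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{Breaking ties in games with generalized complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We ask whether the ties of a payoff function on a finite lattice can be broken without losing its complementarities. This is always possible for quasisupermodular, pseudo-supermodular and weakly pseudo-supermodular functions. For weakly quasisupermodular, superextremal, meet-superextremal and join-superextremal functions it can fail, and we prove that deciding it is NP-complete, already on products of two finite chains.
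\end{abstract}
\keywords{Complementarities, Quasisupermodularity, Tie-breaking, Potential game, NP-completeness}

\section{Introduction}
Indifference is common in economic decisions. A firm that chooses a price and a quality level may earn the same profit from several combinations, and it needs a rule to pick one. The simplest rule is a priority order, which turns a weak preference into a strict one. If the two decisions are complements, one would like them to remain complements once the rule is applied.

The standard ordinal notion of complementarity is \emph{quasisupermodularity}. By Milgrom and Shannon \cite[Thm.~4]{MS94}, it characterizes the objective functions whose maximizers increase with the constraint set. Weaker notions are \emph{superextremality}, due to LiCalzi and Veinott \cite{LV92}, and \emph{pseudo-supermodularity}, due to Agliardi \cite{Agl00}. Yu \cite{Yu24} adds four more. Combined with crossing and completeness hypotheses, her \emph{meet-superextremality} gives a Nash equilibrium, her \emph{weak pseudo-supermodularity} gives a largest one, and her \emph{weak quasisupermodularity} gives a complete lattice of equilibria. The fourth, \emph{join-superextremality}, is dual to the first.

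For a function without ties, each of these notions reduces to quasisupermodularity, to Agliardi's condition or to its dual (Lemma \ref{lm:collapse}). So the additional generality in \cite{Yu24} concerns ties only, and the following question arises.
\begin{quote}
\emph{If a function satisfies one of these conditions, can its ties be broken so that the condition still holds?}
\end{quote}
For weak quasisupermodularity, this asks whether the new class consists merely of limits of quasisupermodular functions. To our knowledge, the question has not been raised. We answer it on finite lattices for every condition in \cite[Def.~2.1]{Yu24}.

For quasisupermodular, pseudo-supermodular and weakly pseudo-supermodular functions, the answer is yes, for a simple reason (Theorem \ref{thm:upward}). For the four other conditions, the answer is no. Our main result, Theorem \ref{thm:np}, says that for each of them it is NP-complete to decide whether the ties of a given function can be broken, even on a product of two chains. On such products, a superextremal function that takes no value more than five times always has a quasisupermodular tie-breaking (Theorem \ref{thm:five}), and the bound five is sharp. The functions that have one cannot be recognized from their restrictions to sublattices of bounded size (Corollary \ref{cor:local}).

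The closest earlier work that we know comes from graph theory. Elbracht, Kneip and Teegen \cite[Sec.~4]{EKT21a} find a subset of $\{0,1\}^6$ that contains the meet or the join of any two of its elements, but is not a lower level set of a submodular function. Their proof exhibits a cycle of forced strict inequalities, an idea that we also use. It shows as well that the indicator function of their set, which is superextremal, has no quasisupermodular tie-breaking. Thus the negative answer for superextremality is implicit in their paper, in dimension six. That function is not weakly quasisupermodular, and their argument does not address meet-superextremal tie-breakings or complexity. Their unravelling problem \cite{EKT21b} is a related question, about deleting the elements of such a set one at a time. Chambers and Echenique \cite{CE09} study when a preference has a supermodular representation, in which the ties are kept. Elkind, Faliszewski, Lackner and Obraztsova \cite{EFLO15} prove that completing weak orders to a single crossing profile is NP-complete when the order of the voters may be chosen. In our problem the orders of both chains are given. The ties in each coordinate can then always be broken separately (Lemma \ref{lm:one}), and the difficulty is to break them by a single function.

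Section \ref{sec:variants} compares the conditions in the absence of ties and treats the three easy cases. Section \ref{sec:grid} relates ties on a product of two chains to potentials of two-player games. In Section \ref{sec:np}, we use this relation to prove the main theorem. Section \ref{sec:games} gives the consequences for the games of \cite{Yu24}.

\subsection*{Notation and conventions}
All lattices are finite and nonempty, and all functions are real valued. A \emph{grid} is a product $A\times B$ of two finite chains, with the product order. We refer to $\{a\}\times B$ as the \emph{column} $a$, and to $A\times\{b\}$ as the \emph{row} $b$. A \emph{line} is a row or a column. The symbols $\succ$ and $\sim$ denote the strict preference and the indifference of a player.

\section{Variants of quasisupermodularity without ties}\label{sec:variants}
We recall the conditions and show that they collapse for injective functions. Let $f$ be a function on a lattice $X$.
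\begin{df}[{\cite[Def.~2.1]{Yu24}}]\label{df:conditions}
The function $f$ is said to have one of the following properties if the corresponding statement holds for all $x,y\in X$.
\begin{enumerate}
\item \emph{Quasisupermodular}: $f(x\wedge y)\le f(x)$ implies $f(y)\le f(x\vee y)$, and likewise with both inequalities strict.
\item \emph{Weakly quasisupermodular}: $f(x\wedge y)<f(x)$ implies $f(x)\wedge f(y)<f(x\vee y)$, and $f(x\vee y)<f(x)$ implies $f(x)\wedge f(y)<f(x\wedge y)$.
\item \emph{Superextremal}: $f(x\wedge y)\vee f(x\vee y)\ge f(x)\vee f(y)$ or $f(x\wedge y)\wedge f(x\vee y)\ge f(x)\wedge f(y)$.
\item \emph{Pseudo-supermodular}: $f(x\wedge y)\le f(x)\vee f(y)$ implies $f(x)\wedge f(y)\le f(x\vee y)$, and likewise with both inequalities strict.
\item \emph{Weakly pseudo-supermodular}: $f(x\vee y)<f(x)\wedge f(y)$ implies $f(x\wedge y)>f(x)$.
\item \emph{Meet-superextremal}: $f(x\wedge y)\ge f(x)$ or $f(x\vee y)\ge f(x)\wedge f(y)$.
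\item \emph{Join-superextremal}: $f(x\vee y)\ge f(x)$ or $f(x\wedge y)\ge f(x)\wedge f(y)$.
\end{enumerate}
\end{df}
The list in \cite{Yu24} also contains lattice superextremality, which for real functions is quasisupermodularity \cite[Lem.~2.6]{Yu24}, and the versions obtained by replacing $f$ with $-f$. By \cite[Sec.~2]{Yu24}, one has
\[(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow\bigl((6)\text{ and }(7)\bigr),\qquad (1)\Rightarrow(4)\Rightarrow(5)\Rightarrow(6).\]
All seven statements are trivially true when $x$ and $y$ are comparable.

Condition \eqref{eq:se} below appears in \cite{Sha95}, and in submodular form in \cite{MS03} and \cite[(Q3)]{FM26}.
\begin{lm}\label{lm:collapse}
The function $f$ is superextremal if and only if for all $x,y\in X$,
\begin{equation}\label{eq:se}
f(x\wedge y)\ge f(x)\quad\text{or}\quad f(x\vee y)\ge f(y).
\end{equation}
If $f$ is injective, then $(1)\Leftrightarrow(2)\Leftrightarrow(3)$ and $(4)\Leftrightarrow(5)\Leftrightarrow(6)$ in Definition \ref{df:conditions}.
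\end{lm}
\begin{proof}
Suppose $f(x)\ge f(y)$. If $f(x\wedge y)$ or $f(x\vee y)$ is at least $f(x)$, then the pair satisfies superextremality, as well as \eqref{eq:se} in both orders. Otherwise, each of these two requirements says that $f(x\wedge y)$ and $f(x\vee y)$ are both at least $f(y)$. This proves the first assertion.

Let $f$ be injective, and let $x,y$ be incomparable. The values at $x$, $y$, $x\wedge y$ and $x\vee y$ are distinct, so weak and strict inequalities between them agree. Then \eqref{eq:se} gives quasisupermodularity. Meet-superextremality, applied in the order with $f(x)>f(y)$, gives pseudo-supermodularity.
\end{proof}

\begin{df}
A \emph{tie-breaking} of $f$ is an injective function $g$ on $X$ such that $f(x)<f(y)$ implies $g(x)<g(y)$.
\end{df}
Fix an injective increasing map $\iota:X\to\Z$. For small $\delta>0$, the function $f^\uparrow:=f+\delta\iota$ is a tie-breaking of $f$, which we call \emph{upward}. For $x<x'$ in $X$, it satisfies
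\begin{equation}\label{eq:up}
f^\uparrow(x)<f^\uparrow(x')\iff f(x)\le f(x').
\end{equation}
\begin{thm}\label{thm:upward}
If $f$ is quasisupermodular (resp. pseudo-supermodular, resp. weakly pseudo-supermodular), then so is $f^\uparrow$.
\end{thm}
\begin{proof}
Let $x,y$ be incomparable. Assume that $f$ is quasisupermodular and $f^\uparrow(x\wedge y)\le f^\uparrow(x)$. Then $f(x\wedge y)\le f(x)$, so $f(y)\le f(x\vee y)$. By \eqref{eq:up}, one has $f^\uparrow(y)<f^\uparrow(x\vee y)$.

Assume that $f$ is weakly pseudo-supermodular and $f^\uparrow(x\vee y)<f^\uparrow(x)\wedge f^\uparrow(y)$. By \eqref{eq:up}, one has $f(x\vee y)<f(x)\wedge f(y)$. Hence $f(x\wedge y)>f(x)$, and the same holds for $f^\uparrow$. Thus $f^\uparrow$ is weakly pseudo-supermodular. By Lemma \ref{lm:collapse}, it is pseudo-supermodular.
\end{proof}
\begin{lm}\label{lm:limit}
A function has a quasisupermodular tie-breaking if and only if it is a limit of quasisupermodular functions.
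\end{lm}
\begin{proof}
If $g$ is a tie-breaking of $f$, then $f+\delta g$ orders $X$ in the same way as $g$ for every $\delta>0$. Conversely, if $h$ is quasisupermodular and close enough to $f$, then $h^\uparrow$ is a tie-breaking of $f$, and Theorem \ref{thm:upward} applies.
\end{proof}

\section{Ties on a product of two chains}\label{sec:grid}
On a chain, all the conditions are vacuous. So grids are the first products of chains on which the question has content.

\subsection*{Model}
Let $f$ be a function on a grid $A\times B$. The \emph{sign sequence} of two columns $a<a'$ lists the signs of $f(a',b)-f(a,b)$ as $b$ increases. The sign sequence of two rows is defined in the same way. Signs are ordered by ${-}<0<{+}$.
\begin{lm}\label{lm:signs}
Let $f$ be a function on a grid.
\begin{enumerate}
\item It is quasisupermodular if and only if every sign sequence is nondecreasing.
\item It is superextremal if and only if no sign sequence has a $+$ before a $-$.
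\item\label{it:wqs} Let $f$ be superextremal. Suppose that whenever a $0$ comes after a $+$ or before a $-$ in a sign sequence, the value tied at the $0$ exceeds both values compared at that $+$ or $-$. Then $f$ is weakly quasisupermodular.
\end{enumerate}
\end{lm}
\begin{proof}
For incomparable $x,y$, the signs of $f(x)-f(x\wedge y)$ and $f(x\vee y)-f(y)$ are an earlier and a later term of one sign sequence. Any two terms of a sign sequence arise in this way. With \eqref{eq:se}, this gives the first two parts.

For Part \ref{it:wqs}, suppose $f(x\wedge y)<f(x)$. The later sign is $+$ or $0$. In the first case $f(y)<f(x\vee y)$, and in the second $f(x)<f(x\vee y)$ by hypothesis. The other implication in the definition is dual.
\end{proof}
\begin{df}
A \emph{grid game} is a pair $(u,v)$ of functions on a grid, such that the sign sequences of $u$ for pairs of columns and those of $v$ for pairs of rows are nondecreasing. It is \emph{strict} if these sequences contain no $0$. An \emph{improvement} is a move along a row that strictly increases $u$, or along a column that strictly increases $v$. A \emph{cycle} is a closed path of improvements. A \emph{potential} is an injective function on the grid that increases along every improvement.
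\end{df}
Thus Player 1 chooses a column and receives $u$, Player 2 chooses a row and receives $v$, and both payoffs have the single crossing property. Our potentials are the injective generalized ordinal potentials of Monderer and Shapley \cite{MS96}. A game without cycles has a potential, by topological sorting. If the game is strict, then the sign sequences of a potential are those of $u$ for columns and those of $v$ for rows. By Lemma \ref{lm:signs}, we obtain:
\begin{equation}\label{eq:acyclic}
\text{a strict grid game without cycles has a quasisupermodular potential.}
\end{equation}
Improvement paths in games with complementarities are studied in \cite{KTY05,Ber07}. It is known that such games may have cycles, but not of length four.

\subsection*{Small ties}
\begin{thm}\label{thm:five}
Let $f$ be a superextremal function on a grid. If $f$ takes each value at most five times, then it has a quasisupermodular tie-breaking.
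\end{thm}
\begin{proof}
Apply Lemma \ref{lm:one} below in each coordinate. We get a strict grid game $(u,v)$, where $u$ is a tie-breaking of $f$ on each row and $v$ is one on each column. The function $f$ never decreases along an improvement, so it is constant on every cycle.

Suppose that there is a cycle, and take a shortest one. Its points are distinct. Two consecutive moves of one player could be merged, so the players alternate and the length is even. As the length is at most five, the cycle goes around a rectangle. Its two horizontal moves have opposite directions, so by single crossing the one in the lower row goes to the left. Likewise, the vertical move in the left column goes down. Both moves end at the lower left corner, which is impossible in a cycle.

By \eqref{eq:acyclic}, the game has a quasisupermodular potential $P$. For small $\delta>0$, the function $f+\delta P$ is a tie-breaking of $f$. It is also a potential of the strict game, hence quasisupermodular.
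\end{proof}
The proof of Lemma \ref{lm:one} uses the classical description of joins in the lattice of permutations \cite{GR63}.
\begin{lm}\label{lm:one}
Let $f$ be a superextremal function on a grid $A\times B$. There is a function $u$ such that $u(\cdot,b)$ is a tie-breaking of $f(\cdot,b)$ for every $b\in B$, and the sign sequences of $u$ for pairs of columns are nondecreasing.
\end{lm}
\begin{proof}
For $b\in B$, let $I_b$ be the transitive closure of the set of pairs $(a,a')$ such that $a<a'$ and $f(a,c)<f(a',c)$ for some $c\le b$.

Let $a<z<a'$ and $(a,a')\in I_b$. We claim that $(a,z)$ or $(z,a')$ lies in $I_b$. Take a chain $a=a_0<\dots<a_n=a'$ of generating pairs. The claim is clear if $z$ is one of the $a_i$. Otherwise $a_i<z<a_{i+1}$ for some $i$, and $f(a_i,c)<f(a_{i+1},c)$ for some $c\le b$. Then $f(a_i,c)<f(z,c)$ or $f(z,c)<f(a_{i+1},c)$, which proves the claim.

For $a<a'$, rank $a'$ above $a$ if $(a,a')\in I_b$, and below $a$ otherwise. Transitivity of $I_b$ and the claim exclude both cyclic rankings of a triple. So this is a linear order, and we let $u(\cdot,b)$ represent it. Since $I_b$ grows with $b$, the sign sequences are nondecreasing.

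Finally, let $a<a'$. If $f(a,b)<f(a',b)$, then $(a,a')\in I_b$. If $(a,a')\in I_b$, then $f(a,b)\le f(a',b)$, because this holds for generating pairs by Lemma \ref{lm:signs}. Thus $u(\cdot,b)$ is a tie-breaking of $f(\cdot,b)$.
\end{proof}
In Theorem \ref{thm:five}, five cannot be replaced with six, even for weakly quasisupermodular functions.
\begin{eg}\label{eg:six}
Define $f$ on $\{1,\dots,6\}^2$ by the table on the left. The only repeated value is $30$. The nonconstant sign sequences are listed on the right.
\[
\begin{array}{c|cccccc}
6&1&4&6&2&3&5\\
5&19&29&\mathbf{30}&22&27&\mathbf{30}\\
4&21&\mathbf{30}&31&24&26&\mathbf{30}\\
3&7&10&12&8&9&11\\
2&13&18&17&14&15&16\\
1&20&\mathbf{30}&\mathbf{30}&23&25&28\\\hline
&1&2&3&4&5&6
\end{array}
\qquad
\begin{array}{l|c@{\ }c@{\ }c@{\ }c@{\ }c@{\ }c}
\text{rows }1,4&+&0&+&+&+&+\\
\text{columns }2,6&-&-&+&0&+&+\\
\text{rows }4,5&-&-&-&-&+&0\\
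\text{columns }3,6&-&-&-&-&0&-\\
\text{rows }1,5&-&-&0&-&+&+\\
\text{columns }2,3&0&-&+&+&+&+
\end{array}
\]
Each $+$ before a $0$ and each $-$ after a $0$ compares two values smaller than $30$. By Lemma \ref{lm:signs}, $f$ is weakly quasisupermodular. A quasisupermodular tie-breaking $g$ must turn the first three zeros into $+$ and the last three into $-$. This gives
\[g(2,1)<g(2,4)<g(6,4)<g(6,5)<g(3,5)<g(3,1)<g(2,1),\]
a contradiction. By Lemmas \ref{lm:collapse} and \ref{lm:limit}, $f$ has no weakly quasisupermodular tie-breaking, and it is not a limit of quasisupermodular functions.
\end{eg}

\subsection*{From games to functions}
Theorem \ref{thm:embed} shows that the ties of a single function can encode the preferences of both players in any grid game.
\begin{thm}\label{thm:embed}
Let $G$ be a grid game on $A\times B$. One can construct in polynomial time a weakly quasisupermodular function $f$ and a superextremal function $f'$, on a grid with $3|A|$ columns and $3|B|$ rows, with the following properties.
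\begin{enumerate}
\item\label{it:yes} If $G$ has a quasisupermodular potential, then $f$ and $f'$ have quasisupermodular tie-breakings.
\item\label{it:noqs} If $f$ has a quasisupermodular tie-breaking, then $G$ has a quasisupermodular potential.
\item\label{it:nomeet} If $f'$ has a meet-superextremal tie-breaking, then $G$ has a meet-superextremal potential.
\end{enumerate}
\end{thm}
\begin{proof}
Write $G=(u,v)$, with values rescaled to lie in $(0,1)$. Replace each $a\in A$ with three consecutive elements $a^-<a<a^+$, and do the same in $B$. Call the new lines \emph{auxiliary}. Give the original lines weight $0$, and give the auxiliary lines nonzero integer weights with pairwise distinct absolute values. For $f$, all auxiliary weights are negative. For $f'$, the lines $a^-,b^-$ have positive weights and the lines $a^+,b^+$ have negative weights.

Fix an integer $M$ greater than twice the absolute value of every weight. If the two lines through a point $z$ have weights $s,t$ with $|s|\ge|t|$, put $F(z)=Ms+t$. This integer valued function has two properties.
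\begin{itemize}
\item[(a)] Along any line, $F$ is strictly increasing in the weight of the crossing line. Indeed, on a line of weight $s$, the value at a crossing line of weight $t$ is $Mt+s$ for $t<-|s|$, then $Ms+t$ for $|t|\le|s|$, then $Mt+s$ for $t>|s|$. By the choice of $M$, these three ranges of values are in increasing order.
\item[(b)] If two distinct points have the same value of $F$, then either both lie in $A\times B$, or they are the intersections of one auxiliary line with two original lines. Indeed, $Ms+t$ determines $s$ and $t$, and a nonzero weight determines its line.
\end{itemize}
Put $\pi(a,b^\pm)=u(a,b)$ and $\pi(a^\pm,b)=v(a,b)$ for $(a,b)\in A\times B$, and put $\pi=0$ elsewhere. Define $f$ and $f'$ as $F+\pi$, for the respective weights. They vanish on $A\times B$.

By (a), two parallel lines, at least one of which is auxiliary, have a constant nonzero sign sequence. For original columns $a<a'$, the sign is $0$ at each original row, and it is the sign of $u(a',b)-u(a,b)$ at the rows $b^\pm$. Original rows behave in the same way with $v$. By Lemma \ref{lm:signs}, $f$ and $f'$ are superextremal. A $0$ can come after a $+$ or before a $-$ only when it compares two points of $A\times B$. As $f$ is negative outside $A\times B$, it is weakly quasisupermodular.

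We prove Part \ref{it:yes}. Let $P$ be a quasisupermodular potential with values in $(0,1)$. On the nine points of $\{a^-,a,a^+\}\times\{b^-,b,b^+\}$, put $g=F+P(a,b)$. Pairs of parallel lines with an auxiliary member still have constant signs. The other sign sequences of $g$ are those of $P$, with each term repeated three times. So $g$ is quasisupermodular. By (b), it is injective. Suppose $(F+\pi)(z)<(F+\pi)(z')$. If $F(z)<F(z')$, then $g(z)<g(z')$. Otherwise $F(z)=F(z')$, and by (b) the move from $z$ to $z'$ corresponds to an improvement of $G$. Again $g(z)<g(z')$. Thus $g$ is a tie-breaking.

For Parts \ref{it:noqs} and \ref{it:nomeet}, let $g$ be the given tie-breaking. Since $A\times B$ is a sublattice, it suffices to show that $g$ restricts to a potential of $G$. By symmetry, we consider only Player 1. Suppose $u(a,b)<u(a',b)$.
\begin{itemize}
\item If $a<a'$, put $x=(a',b^-)$ and $y=(a,b)$. Then $g(x\wedge y)<g(x)$. In Part \ref{it:nomeet}, one also has $g(y)<g(x)$, because $b^-$ has positive weight. In both parts we get $g(y)<g(x\vee y)$.
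\item If $a'<a$, put $x=(a,b)$ and $y=(a',b^+)$. Then $g(x\vee y)<g(y)$. In Part \ref{it:nomeet}, one also has $g(y)<g(x)$, because $b^+$ has negative weight. In both parts we get $g(x)<g(x\wedge y)$.
\end{itemize}
In either case, $g(a,b)<g(a',b)$.
\end{proof}

\section{Complexity of breaking ties}\label{sec:np}
Theorem \ref{thm:np} covers exactly those conditions of Definition \ref{df:conditions} that Theorem \ref{thm:upward} leaves out.
\begin{thm}\label{thm:np}
Let $\cP$ be weak quasisupermodularity, superextremality, meet-superextremality or join-superextremality. The following problem is NP-complete: given the table of an integer valued function with property $\cP$ on a grid, decide whether it has a tie-breaking with property $\cP$.

In particular, it is NP-complete to decide whether a weakly quasisupermodular function on a grid is a limit of quasisupermodular functions.
\end{thm}
We reduce from 3-SAT \cite{Kar72}. Let $\Phi$ be a conjunction of clauses numbered $1,\dots,m$, each with three literals. Literals may be repeated, and we may assume that no clause contains two opposite literals. An \emph{occurrence} is a pair $o=(j,i)$, standing for the $i$-th literal of clause $j$. A \emph{conflict} is a pair $(o,o')$ of occurrences of opposite literals, with $o$ in the earlier clause. Then $\Phi$ is satisfiable if and only if some set of occurrences meets every clause and contains no conflict.

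\subsection*{Construction}
We build a grid game $G_\Phi$. For each occurrence, Player 1 is indifferent between two columns, and the way this tie is broken tells whether the occurrence is selected. Each clause and each conflict is tested by a group of rows.

\emph{Rows.} Each conflict has a group of four consecutive rows $y<y'<h<h'$. Each clause $j$ has a group $R_j$ of six consecutive rows
\[h_1<h_2<h_3<y_1<y_2<y_3.\]
The groups of the conflicts come before those of the clauses. A \emph{link} is a pair $(R,o)$, where $R$ is a row group and $o$ is an occurrence in its conflict or clause.

\emph{Columns.} Each occurrence $o$ has a group $V_o$ of consecutive columns. It consists of two adjacent columns $s_o<t_o$, and of one column $e$ for each link $(R,o)$. The following table attaches to each link three rows $\alpha,\beta,\eta$ of $R$, a sign $\epsilon$, and names $\sigma,\tau$ for the two adjacent columns.
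\[
\begin{array}{l|ccc|c|cc}
\text{link}&\alpha&\beta&\eta&\epsilon&\sigma&\tau\\\hline
\text{conflict }(o,o')\text{ with }o&y'&y&h&+1&t_o&s_o\\
\text{conflict }(o,o')\text{ with }o'&y&y'&h'&-1&t_{o'}&s_{o'}\\
\text{clause }j\text{ with }o=(j,1)&y_2&y_1&h_1&+1&s_o&t_o\\
\text{clause }j\text{ with }o=(j,2)&y_1&y_3&h_2&-1&s_o&t_o\\
\text{clause }j\text{ with }o=(j,3)&y_3&y_2&h_3&+1&s_o&t_o
\end{array}
\]
The column $e$ is placed before $\sigma,\tau$ if $\epsilon=-1$, and after them if $\epsilon=+1$. Each clause $j$ also has a column group $K_j=\{p_j,q_j,r_j\}$. The columns are ordered clause by clause, and within clause $j$ by
\[V_{(j,1)}<p_j<q_j<V_{(j,2)}<V_{(j,3)}<r_j.\]
There are $O(m^2)$ rows and columns. We specify the payoffs by the rankings that they induce.

\emph{Preferences between groups.} These do not depend on the opponent. Player 2 prefers every row of an earlier group to every row of a later group. Player 1 prefers every column of an earlier clause to every column of a later clause, and ranks the groups of clause $j$ as
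\[V_{(j,1)}\succ V_{(j,3)}\succ K_j\succ V_{(j,2)}.\]

\emph{Player 1 within a group.} On $K_j$, the ranking is $p_j\succ q_j\succ r_j$ up to and including the row $y_1$ of $R_j$, and $q_j\succ r_j\succ p_j$ afterwards.

The columns of $V_o$ are ranked by a score, higher being better. The columns $s_o,t_o$ have score $0$. Let $e$ be the column of a link $(R,o)$, where $R$ is the $k$-th row group. At a row $z$ of the $n$-th row group, $e$ has score $\epsilon\lambda_e(z)$, where
\[\lambda_e(z)=\begin{cases}-1&\text{ if }n=k\text{ and }z\le\min(\alpha,\beta),\\ 4(n-k)+1&\text{ otherwise.}\end{cases}\]
Each $\lambda_e$ is nondecreasing, and two such columns with the same $\epsilon$ are ranked in the same strict order at every row. So single crossing holds for Player 1. The score of $e$ is $\pm1$ on $R$. Outside $R$, it has absolute value at least $3$ and is congruent to $\epsilon$ modulo $4$. Hence the only ties of Player 1 are $s_o\sim t_o$.

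\emph{Player 2 within a group.} All ranges below include their endpoints. The group of a conflict $(o,o')$ is ranked as follows.
\[
\begin{array}{l|l}
\text{up to }s_o&y\sim y'\succ h\succ h'\\
\text{from }t_o\text{ to }s_{o'}&h\succ y\sim y'\succ h'\\
\text{from }t_{o'}\text{ on}&h\succ h'\succ y\sim y'
\end{array}
\]
The group $R_j$ is ranked as follows.
\[
\begin{array}{l|l}
\text{up to }s_{(j,1)}&h_3\succ h_2\succ h_1\succ y_1\sim y_2\succ y_3\\
\text{rest of }V_{(j,1)}&h_3\succ h_2\succ y_1\sim y_2\succ h_1\succ y_3\\
p_j&h_3\succ h_2\succ y_1\sim y_2\succ y_3\succ h_1\\
q_j&h_3\succ h_2\succ y_2\succ y_1\sim y_3\succ h_1\\
V_{(j,2)}\text{ up to }s_{(j,2)}&h_3\succ y_2\succ h_2\succ y_1\sim y_3\succ h_1\\
\text{rest of }V_{(j,2)}&h_3\succ y_2\succ y_1\sim y_3\succ h_2\succ h_1\\
V_{(j,3)}\text{ up to }s_{(j,3)}&h_3\succ y_2\sim y_3\succ y_1\succ h_2\succ h_1\\
\text{rest of }V_{(j,3)}&y_2\sim y_3\succ h_3\succ y_1\succ h_2\succ h_1\\
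\text{from }r_j\text{ on}&y_2\sim y_3\succ y_1\succ h_3\succ h_2\succ h_1
\end{array}
\]
Going down either table, a comparison changes only in favor of the larger row. So single crossing holds for Player 2, and $G_\Phi$ is a grid game.

Every link $(R,o)$ has the following properties, which are read off from the scores and the tables.
\begin{itemize}
\item[(L1)] On $V_o\times R$, the columns $\sigma,\tau,e$ occupy three fixed consecutive places in the ranking of Player 1, and each other column has a fixed place. The same holds for the rows $\alpha,\beta,\eta$ and Player 2.
\item[(L2)] Player 1 ranks $e$ above $\sigma\sim\tau$ in row $\alpha$, and below them in row $\beta$. Player 2 ranks $\eta$ above $\alpha\sim\beta$ in column $\sigma$, and below them in column $\tau$.
\item[(L3)] Within $\{\sigma,\tau,e\}\times\{\alpha,\beta,\eta\}$, the point $(e,\eta)$ is best in both its row and its column for the first and fourth kinds of link. It is worst in both for the other three kinds.
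\end{itemize}
Write $\to$ for an improvement, and $\dashrightarrow$ for a move to which the moving player is indifferent. By (L2), each link has the closed path
\begin{equation}\label{eq:link}
(e,\alpha)\dashrightarrow(e,\beta)\to(\sigma,\beta)\to(\sigma,\eta)\dashrightarrow(\tau,\eta)\to(\tau,\alpha)\to(e,\alpha).
\end{equation}
Omitting the index $j$, the set $K_j\times R_j$ contains the closed path
\begin{equation}\label{eq:clause}
(p,y_1)\dashrightarrow(p,y_2)\to(r,y_2)\dashrightarrow(r,y_3)\to(q,y_3)\dashrightarrow(q,y_1)\to(p,y_1).
\end{equation}
The three dashed moves in \eqref{eq:clause} go from $\beta$ to $\alpha$, one for each link of clause $j$.

\subsection*{Potentials}
\begin{lm}\label{lm:sound}
If $G_\Phi$ has a meet-superextremal potential $P$, then $\Phi$ is satisfiable.
\end{lm}
\begin{proof}
We first prove a transfer rule. Let $\ell<\ell'$ be parallel lines, and suppose that the group of $\ell$ is strictly preferred to that of $\ell'$. Then a sign sequence of $P$ with $+$ at $\ell$ has $+$ at $\ell'$. Indeed, by symmetry let the lines be columns. Suppose $b<b'$ and $P(\ell,b)<P(\ell,b')$. As $P$ is a potential, one has $P(\ell',b)<P(\ell,b)$. Meet-superextremality for the points $(\ell,b')$ and $(\ell',b)$ gives $P(\ell',b')\ge P(\ell',b)$, and the inequality is strict by injectivity.

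By \eqref{eq:link}, every link satisfies
\begin{equation}\label{eq:or}
P(e,\alpha)>P(e,\beta)\quad\text{or}\quad P(\sigma,\eta)>P(\tau,\eta).
\end{equation}
Let $S$ be the set of occurrences $o=(j,i)$ such that $P(s_o,h_i)>P(t_o,h_i)$, where $h_i\in R_j$.

Suppose that $S$ misses clause $j$. By \eqref{eq:or}, each of the three links of $R_j$ has $P(e,\alpha)>P(e,\beta)$. Transferring from $V_{(j,1)}$ to $p_j$, and from $V_{(j,3)}$ to $r_j$, we get
\[P(p_j,y_1)<P(p_j,y_2),\qquad P(r_j,y_2)<P(r_j,y_3).\]
The rows $y_1<y_3$ have sign $-$ at a column of $V_{(j,2)}$. By the transfer rule, they cannot have sign $+$ at $q_j$. So $P(q_j,y_3)<P(q_j,y_1)$. Then $P$ increases all along \eqref{eq:clause}, which is impossible.

Suppose that $S$ contains a conflict $(o,o')$. The rows of its group come before the rows of all clauses and are preferred to them. By the transfer rule, in these rows $P$ is larger at $s_o$ than at $t_o$, and larger at $s_{o'}$ than at $t_{o'}$. So the second alternative in \eqref{eq:or} fails for both links of the conflict. Hence the rows $y<y'$ have sign $+$ at a column of $V_o$, and sign $-$ at a column of $V_{o'}$. This contradicts the transfer rule.
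\end{proof}
\begin{lm}\label{lm:complete}
Let $S$ be a nonempty set of occurrences containing no conflict. Delete from $G_\Phi$ the row groups of the clauses that $S$ misses. Then the remaining grid game has a quasisupermodular potential.
\end{lm}
\begin{proof}
Break each tied pair in the same way wherever it is tied, as follows.
\begin{itemize}
\item For an occurrence $o$, put $s_o\succ t_o$ if $o\in S$, and $t_o\succ s_o$ otherwise.
\item For a link $(R_j,o)$, put $\beta\succ\alpha$ if $o\in S$, and $\alpha\succ\beta$ otherwise.
\item For a conflict $(o,o')$, put $y'\succ y$ if $o\in S$, and $y\succ y'$ otherwise.
\end{itemize}
The sign sequences remain nondecreasing, so we get a strict grid game. Every link has $\alpha\succ\beta$ or $\sigma\succ\tau$ on $V_o\times R$. For the links of a conflict, this uses that $o$ and $o'$ are not both in $S$. A potential of the strict game is one of the original game. By \eqref{eq:acyclic}, it remains to exclude cycles.

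Since the preferences between groups are constant, a cycle lies in $C\times R$ for one column group $C$ and one row group $R$. It contains moves of both players, so the ranking of $C$ is not constant on $R$. This leaves two cases. In both, we repeatedly discard sinks and sources of the graph of improvements, which lie on no cycle.
\begin{enumerate}
\item One has $C=V_o$, where $(R,o)$ is a link. By (L1), the cycle lies in $\{\sigma,\tau,e\}\times\{\alpha,\beta,\eta\}$. By (L3), we may discard $(e,\eta)$. If $\alpha\succ\beta$, then by (L2), $(e,\alpha)$ is now a sink and $(e,\beta)$ is a source. The remaining columns $\sigma,\tau$ have a constant ranking, so there is no cycle. If $\sigma\succ\tau$, then $(\sigma,\eta)$ is a sink and $(\tau,\eta)$ is a source. The remaining rows $\alpha,\beta$ have a constant ranking, and again there is no cycle.
\item One has $C=K_j$ and $R=R_j$. The row $h_1$ is worst in all three columns, so we may discard it. Then discard in turn the sinks $(p,h_3)$, $(q,h_3)$, $(p,h_2)$, $(q,h_2)$, $(q,y_2)$, and the sources $(r,h_2)$, $(r,h_3)$, $(r,y_1)$, $(p,y_3)$. The six points of \eqref{eq:clause} remain. No line contains three of them, so the only possible cycle is \eqref{eq:clause} itself. But $S$ meets clause $j$, so one of its links has $\beta\succ\alpha$. The corresponding dashed move is not an improvement.\qedhere
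\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
A tie-breaking is described by a linear order of the grid, and $\cP$ can be checked on all pairs of points. So the problem is in NP.

Let $f,f'$ be the functions given by Theorem \ref{thm:embed} for $G_\Phi$, with their values replaced by their ranks. If $\Phi$ is satisfiable, then by Lemma \ref{lm:complete}, both have quasisupermodular tie-breakings. These satisfy all the conditions of Definition \ref{df:conditions}.

Conversely, a weakly quasisupermodular or superextremal tie-breaking of $f$ is quasisupermodular by Lemma \ref{lm:collapse}. If one exists, or if $f'$ has a meet-superextremal tie-breaking, then $G_\Phi$ has a meet-superextremal potential by Theorem \ref{thm:embed}. By Lemma \ref{lm:sound}, $\Phi$ is satisfiable. This proves hardness for the first three properties. Reversing both chains gives the fourth. The last assertion follows from Lemmas \ref{lm:collapse} and \ref{lm:limit}.
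\end{proof}
\begin{rk}
The cardinal version of the problem can be solved in polynomial time. The existence of a supermodular $g$ with $g(y)\ge g(x)+1$ whenever $f(y)>f(x)$ is a linear feasibility problem. Adding a small multiple of the injective supermodular function $2^{\iota}$ turns a solution into a supermodular tie-breaking.
\end{rk}
Each condition of Definition \ref{df:conditions} is tested on sublattices with at most four elements. Corollary \ref{cor:local} shows that no test on sublattices of bounded size characterizes the limits of quasisupermodular functions. It needs no complexity assumption.
\begin{cor}\label{cor:local}
For every $k\ge1$, there is a weakly quasisupermodular function on a grid that has no quasisupermodular tie-breaking, although its restriction to any $k$ rows has one.
\end{cor}
\begin{proof}
Let $\Phi$ consist of the $k+1$ clauses
\[\xi_1,\quad \neg\xi_1\vee\xi_2,\quad\dots,\quad\neg\xi_{k-1}\vee\xi_k,\quad\neg\xi_k,\]
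padded by repeating literals. It is unsatisfiable, but any $k$ of its clauses are satisfiable. Let $f$ be the function given by Theorem \ref{thm:embed} for $G_\Phi$. By Lemma \ref{lm:sound}, it has no quasisupermodular tie-breaking.

Given $k$ rows, there is a clause $j$ such that none of them is of the form $b$ or $b^\pm$ with $b\in R_j$. Take an assignment satisfying the other clauses, and let $S$ be the set of true occurrences. By Lemma \ref{lm:complete}, the game without $R_j$ has a quasisupermodular potential. Apply the proof of Theorem \ref{thm:embed} \ref{it:yes} to this game, keeping the same weights and $M$. It gives a quasisupermodular tie-breaking of $f$ on a subgrid containing the $k$ rows, and we restrict it to them.
\end{proof}

\section{Ties in games}\label{sec:games}
Consider a game with finitely many players, finite strategy lattices $S_i$ and payoffs $u_i$. A \emph{tie-breaking of the game} replaces each function $u_i(\cdot,t)$, for $t\in S_{-i}$, with one of its tie-breakings.

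We recall the crossing conditions of \cite[Def.~4.3]{Yu24}. They concern all $x<x'$ in $S_i$ and $t<t'$ in $S_{-i}$ with $u_i(x,t)\le u_i(x',t)$. The payoff is \emph{modular-crossing} if then $u_i(x,t')\le u_i(x',t')$, and \emph{upper-crossing} if then $u_i(x,t')\le u_i(z,t')$ for some $z\ge x'$. \emph{Single crossing} is modular-crossing together with its version for strict inequalities. For finite games, the three equilibrium theorems of \cite{Yu24} assume respectively that every payoff is
\begin{itemize}
\item[(E)] meet-superextremal in the player's own strategy and modular-crossing, for existence \cite[Thm.~4.5]{Yu24};
\item[(L)] weakly pseudo-supermodular in the player's own strategy and upper-crossing, for a largest equilibrium \cite[Thm.~4.9]{Yu24};
\item[(C)] weakly quasisupermodular in the player's own strategy and single crossing, for a complete lattice of equilibria \cite[Thm.~4.11]{Yu24}.
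\end{itemize}
Of these, only (L) can always be kept when the ties are broken.
\begin{thm}\label{thm:games}
The following statements hold for finite games.
\begin{enumerate}
\item A game satisfying (L) has a tie-breaking that satisfies (L) and has the same largest Nash equilibrium.
\item If every $S_i$ is a chain, then a game satisfying (E) or (C) has a tie-breaking that satisfies both.
\item It is NP-complete to decide whether a game satisfying (E) (resp. (C)), given by its payoff tables, has a tie-breaking satisfying (E) (resp. (C)). This holds already for two players, with $S_1$ a grid and $S_2=\{0,1\}$.
\end{enumerate}
\end{thm}
\begin{proof}
For the first two parts, break all ties upward. By \eqref{eq:up}, this preserves upper-crossing and turns modular-crossing into single crossing. The second part follows. With Theorem \ref{thm:upward}, we also see that (L) is preserved.

Assume (L). By weak pseudo-supermodularity, the best responses of player $i$ to $t\in S_{-i}$ are closed under joins. Their largest element $\rho_i(t)$ is the unique best response after the ties are broken. As in the proof of \cite[Thm.~4.9]{Yu24}, the map $\rho_i$ is increasing. Indeed, let $t<t'$, $x=\rho_i(t)$ and $x'=\rho_i(t')$. Weak pseudo-supermodularity gives $u_i(x\vee x',t)\ge u_i(x',t)$. If $x\not\le x'$, then upper-crossing gives a best response to $t'$ strictly above $x'$, a contradiction.

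Put $\rho(s)=(\rho_i(s_{-i}))_i$. The fixed points of $\rho$ are the equilibria of the new game, and they are equilibria of the original one. Every equilibrium $s$ of the original game satisfies $s\le\rho(s)$. By Tarski's theorem \cite[Thm.~1]{Tar55}, it lies below the largest fixed point of $\rho$. This proves the first part.

The problems in the third part are clearly in NP. Given a meet-superextremal (resp. weakly quasisupermodular) function $f$ on a grid $S_1$, put $u_1(s)=f(s_1)$ and $u_2(s)=s_2$. This game satisfies (E) (resp. (C)). It has a tie-breaking of the same kind if and only if $f$ does. We conclude by Theorem \ref{thm:np}.
\end{proof}

\end{document}
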